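# Online AUC Maximization Revisited: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Hoi, Jin and Yang (2011) state a regret bound for online AUC maximization with reservoir buffers of any size. It cannot be proved at full strength, because it is false: we give a data stream on which every run of their algorithm violates it. We then give a short, self-contained proof of a corrected bound for the same algorithm and loss. The corrected bound implies the original inequalities, with their original constants, whenever an explicit ratio of buffer and class sizes is at least 121. The original inequalities fail on some stream whenever this ratio is at most 1/27. The proof uses one inequality twice: with the mean of the current classifier as comparator it bounds the classifier's variance, and with a fixed comparator it bounds the regret.

## 1. Introduction

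The area under the ROC curve (AUC) compares every positive example with every negative one, so an online learner with limited memory cannot evaluate its own loss. The Online AUC Maximization (**OAM**) algorithm of Zhao et al. (2011) estimates this loss from a reservoir sample of each class. Their Theorem 1 asserts that the expected regret over all pairs is $O(T^{3/2})$, even with buffers of constant size.

The difficulty is that the classifier is trained on the same buffer that is used to estimate its loss. The estimate is unbiased for a fixed classifier, but need not be for the learned one. Kar et al. (2013) identified this gap and analyzed a modified algorithm instead.

In this work we determine, up to a constant factor, the parameter range in which the theorem is true for OAM itself. **We do not prove it for all buffer sizes; we disprove that statement.** We prove a corrected bound for all buffer sizes, and deduce the original inequalities when the buffers are large enough. For example, it suffices that each buffer has capacity at least 11 times the square root of its class size. The proof needs only convexity and a symmetrization argument, which we give in full.

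Section 2 discusses earlier work and the ideas we borrow. Section 3 proves the upper bounds, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Related Work

Our argument draws on two lines of research.

**Online pairwise learning.** The closest work is Kar et al. (2013). They observe that the argument of Zhao et al. controls only the loss measured on the buffers. To obtain a high-probability bound over all pairs, they project the iterates onto a bounded set, replace the reservoir of Vitter (1985) by a new sampler with independent entries, and apply uniform convergence. Other analyses use first-in-first-out buffers with i.i.d. data (Wang et al., 2013), or assume that the model and the reservoir are independent (AlQuabeh et al., 2023). We know of no earlier valid proof of a comparable all-pairs bound for unmodified OAM, and of no earlier explicit counterexample.

**Gradient descent without projection.** Amir et al. (2022), building on Bassily et al. (2020), analyze unprojected gradient descent by uniform convergence around a nonrandom center. We borrow this idea. Their center is a second trajectory, run on the population loss, and they prove a separate high-probability theorem to keep the two trajectories close. Our simplification is to center at the mean of the iterate. The regret inequality then bounds the distance to the center by itself, so we need no second trajectory, tail inequality or union bound.

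The remaining tools are standard. Lemma 1 combines symmetrization (see Tolstikhin et al., 2015, for sampling without replacement) with the contraction argument of Ledoux & Talagrand (1991), in the form of Meir & Zhang (2003). Its quadratic penalty is in the spirit of Liang et al. (2015). Lemma 2 is the usual one-step estimate (Zinkevich, 2003; Bertsekas, 2011). It follows the deterministic part of Lemma 2 of Zhao et al., and saves a factor of the buffer size. The counterexample adapts the classical no-free-lunch construction, in which the learner sees only half of the coordinates.

## 3. Regret of Online AUC Maximization

### 3.1. Problem Definition

Fix a stream $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $t=1,\dots,T$, with $|\mathbf x_t|\le1$ in Euclidean norm. It has $T_+\ge1$ positive and $T_-\ge1$ negative examples. Let
$$I_t=\{s<t: y_s\ne y_t\},\qquad n_t=|I_t|,\qquad \mathbf z_{ts}=y_t(\mathbf x_t-\mathbf x_s).$$
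The loss at trial $t$ is
$$\mathcal L_t(\mathbf w)=\sum_{s\in I_t}\ell_{ts}(\mathbf w),\qquad \ell_{ts}(\mathbf w)=\max\{0,\,1-\mathbf w\cdot\mathbf z_{ts}\}.$$
Since $|\mathbf z_{ts}|\le2$, each $\ell_{ts}$ is convex and 2-Lipschitz.

OAM keeps one buffer per class, with capacities $N_+,N_-\ge1$. Let $B_t\subseteq I_t$ index the buffer of class $-y_t$ at trial $t$, and let $m_t=|B_t|=\min\{n_t,N_{-y_t}\}$. The buffered loss is
$$\widehat{\mathcal L}_t(\mathbf w)=\frac{n_t}{m_t}\sum_{s\in B_t}\ell_{ts}(\mathbf w).$$
The algorithm has a parameter $C>0$, starts from $\mathbf w_1=\mathbf 0$, and uses the updates recalled in Section 3.2. If $n_t=0$, then $\widehat{\mathcal L}_t=0$ and the classifier does not change. The only randomness is in the buffers, and the regret is
$$R(\mathbf w)=\mathrm E\Big[\sum_{t=1}^T\mathcal L_t(\mathbf w_t)\Big]-\sum_{t=1}^T\mathcal L_t(\mathbf w).$$

We abbreviate
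$$P=T_+T_-,\qquad M=\min\{T_+,T_-\},\qquad N=\min\{N_+,N_-\},$$
$$K=N_+T_+^3+N_-T_-^3,\qquad \rho=NK/P^2.$$
Each pair with opposite labels is counted at exactly one trial, and $n_t\le\max\{T_+,T_-\}=P/M$. Hence
$$\sum_t n_t=P,\qquad \sum_t n_t^2\le P^2/M. \tag{1}$$

Theorem 1 of Zhao et al. claims that, for every $\mathbf w$,
$$R(\mathbf w)\le \frac{|\mathbf w|^2}{C}+\frac{CK}{3}, \tag{2}$$
and that, for $|\mathbf w|\le D$ and $C=D\sqrt{3/K}$,
$$R(\mathbf w)\le D\sqrt{3K}. \tag{3}$$
With this $C$, the right side of (2) is at most $\frac23D\sqrt{3K}$, so (2) implies (3).

### 3.2. Analysis of the Algorithm

We prove one lemma for each of the two routines of OAM and then combine them.

#### 3.2.1. Update Buffer

A buffer of capacity $q$ stores the first $q$ examples of its class. For $k>q$, the $k$-th example is admitted with probability $q/k$ and replaces a uniformly chosen entry.

By induction, the contents are a uniformly random subset. Suppose every $q$-subset has probability $p$ before the $k$-th arrival. Afterwards, a subset omitting the new example has probability $p(1-q/k)$. A subset containing it has $k-q$ predecessors, each leading to it with probability $1/k$, which gives the same value.

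Thus $B_t$ is a uniform $m_t$-subset of $I_t$. The next lemma bounds the bias of the buffered loss at a classifier that may depend on the buffer in any way.

**Lemma 1.** *For every nonrandom $\mathbf u\in\mathbb R^d$,*
$$\mathrm E\big[\mathcal L_t(\mathbf w_t)-\widehat{\mathcal L}_t(\mathbf w_t)\big]\le\frac{4n_t}{\sqrt N}\sqrt{\mathrm E|\mathbf w_t-\mathbf u|^2}.$$

*Proof.* We drop the index $t$ except in $\mathbf w_t$. If $m=n$, the left side is zero. So assume $m<n$, which gives $m\ge N$.

Draw a uniform $m$-subset $B'$ of $I$, independently of the run, and match $B'\setminus B$ to $B\setminus B'$ by a uniformly random bijection. List the matched pairs as $a_j<b_j$ for $j=1,\dots,k$, in increasing order of $a_j$; here $k\le m$. Put $\varepsilon_j=1$ if $a_j\in B'$, and $\varepsilon_j=-1$ otherwise. Since $B'$ is independent of $\mathbf w_t$,
$$
\begin{aligned}
\mathrm E\big[\mathcal L(\mathbf w_t)-\widehat{\mathcal L}(\mathbf w_t)\big]
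&=\frac nm\,\mathrm E\Big[\sum_{s\in B'}\ell_s(\mathbf w_t)-\sum_{s\in B}\ell_s(\mathbf w_t)\Big]\\
&=\frac nm\,\mathrm E\Big[\sum_j\varepsilon_j\ell_{a_j}(\mathbf w_t)+\sum_j(-\varepsilon_j)\ell_{b_j}(\mathbf w_t)\Big].
\end{aligned}\tag{4}
$$

Condition on $B\cap B'$ and the list of pairs. Each sign pattern then corresponds to exactly one choice of $B$, $B'$ and bijection, and these choices are equally likely. So the signs are independent and uniform. For any $\lambda>0$, we claim that
$$
\begin{aligned}
\mathrm E_\varepsilon\sup_{\mathbf v}\Big[\sum_j\varepsilon_j\ell_{a_j}(\mathbf v)-\lambda|\mathbf v-\mathbf u|^2\Big]
&\le\mathrm E_\varepsilon\sup_{\mathbf v}\Big[\sum_j\varepsilon_j\mathbf z_{a_j}\cdot(\mathbf v-\mathbf u)-\lambda|\mathbf v-\mathbf u|^2\Big]\\
&=\frac1{4\lambda}\mathrm E_\varepsilon\Big|\sum_j\varepsilon_j\mathbf z_{a_j}\Big|^2\le\frac m\lambda .
\end{aligned}\tag{5}
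$$
The second line follows by completing the square and using $|\mathbf z_{a_j}|\le2$.

For the first line, replace the losses by linear functions one at a time. Fix all signs but $\varepsilon_j$, and let $G$ collect the other terms, including the quadratic. The average over $\varepsilon_j$ is
$$\tfrac12\sup_{\mathbf v,\mathbf v'}\big[G(\mathbf v)+G(\mathbf v')+\ell_{a_j}(\mathbf v)-\ell_{a_j}(\mathbf v')\big]
\le\tfrac12\sup_{\mathbf v,\mathbf v'}\big[G(\mathbf v)+G(\mathbf v')+|\mathbf z_{a_j}\cdot(\mathbf v-\mathbf v')|\big].$$
By symmetry in $\mathbf v$ and $\mathbf v'$, the absolute value can be removed. What remains is the same average with $\mathbf z_{a_j}\cdot(\mathbf v-\mathbf u)$ in place of $\ell_{a_j}(\mathbf v)$. This proves (5).

The first supremum in (5) is at least the value at $\mathbf v=\mathbf w_t$. Hence the first sum in the last line of (4) has expectation at most $\lambda\mathrm E|\mathbf w_t-\mathbf u|^2+m/\lambda$. The same argument applies to the second sum. So (4) is at most
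$$\frac{2n}m\Big(\lambda\,\mathrm E|\mathbf w_t-\mathbf u|^2+\frac m\lambda\Big).$$
Take the infimum over $\lambda$ and use $m\ge N$. □

#### 3.2.2. Update Classifier

Let $C_t=C\max\{1,n_t/N_{-y_t}\}$, so that $m_tC_t=Cn_t$. Zhao et al. offer two updates.

**Sequential updating.** List the losses $\ell_{ts}$, $s\in B_t$, in any order as $f_1,\dots,f_{m_t}$. Set
$$\mathbf v_0=\mathbf w_t,\qquad \mathbf v_i=\arg\min_{\mathbf v}\big\{|\mathbf v-\mathbf v_{i-1}|^2+C_tf_i(\mathbf v)\big\},\qquad \mathbf w_{t+1}=\mathbf v_{m_t}.$$

**Gradient updating.** Obtain $\mathbf w_{t+1}$ by adding $C_t\mathbf z_{ts}/2$ to $\mathbf w_t$ for each $s\in B_t$ with $\mathbf w_t\cdot\mathbf z_{ts}\le1$.

Both satisfy the same deterministic inequality.

**Lemma 2.** *For either update and every $\mathbf w$,*
$$C\big[\widehat{\mathcal L}_t(\mathbf w_t)-\widehat{\mathcal L}_t(\mathbf w)\big]\le|\mathbf w-\mathbf w_t|^2-|\mathbf w-\mathbf w_{t+1}|^2+C^2n_t^2 .$$

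*Proof.* For the sequential update, put $r_i=|\mathbf v_i-\mathbf v_{i-1}|$. Strong convexity of the objective minimized by $\mathbf v_i$ gives
$$C_t[f_i(\mathbf v_i)-f_i(\mathbf w)]\le|\mathbf w-\mathbf v_{i-1}|^2-|\mathbf w-\mathbf v_i|^2-r_i^2. \tag{6}$$
Taking $\mathbf w=\mathbf v_{i-1}$ and using the Lipschitz property gives $2r_i^2\le2C_tr_i$, so $r_i\le C_t$. Therefore
$$C_t[f_i(\mathbf v_0)-f_i(\mathbf v_i)]\le2(i-1)C_t^2+2C_tr_i\le(2i-1)C_t^2+r_i^2.$$
Add this to (6) and sum over $i$. The distances telescope, and $\sum_i(2i-1)C_t^2=m_t^2C_t^2=C^2n_t^2$.

The gradient update is $\mathbf w_{t+1}=\mathbf w_t-C\mathbf g/2$, where $\mathbf g$ is a subgradient of $\widehat{\mathcal L}_t$ at $\mathbf w_t$ and $|\mathbf g|\le2n_t$. The left side of the lemma is then at most
$$C\mathbf g\cdot(\mathbf w_t-\mathbf w)=|\mathbf w-\mathbf w_t|^2-|\mathbf w-\mathbf w_{t+1}|^2+C^2|\mathbf g|^2/4.\qquad\square$$

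#### 3.2.3. Regret Bound

The two lemmas give the corrected theorem.

**Theorem 1.** *For either update, all buffer sizes, every $C>0$ and every $\mathbf w$,*
$$R(\mathbf w)\le\frac{|\mathbf w|^2}{C}+CP^2\Big(\frac2M+\frac{16}N\Big).$$

*Proof.* Let
$$\sigma_t=\sqrt{\mathrm E|\mathbf w_t-\mathrm E\mathbf w_t|^2},\qquad \delta_t=C^2n_t^2+\frac{4Cn_t\sigma_t}{\sqrt N},\qquad \Delta=\sum_{t=1}^T\delta_t.$$
For nonrandom $\mathbf w$ we have $\mathrm E\widehat{\mathcal L}_t(\mathbf w)=\mathcal L_t(\mathbf w)$. So Lemma 2, together with Lemma 1 at $\mathbf u=\mathrm E\mathbf w_t$, gives
$$C\big[\mathrm E\mathcal L_t(\mathbf w_t)-\mathcal L_t(\mathbf w)\big]\le\mathrm E|\mathbf w-\mathbf w_t|^2-\mathrm E|\mathbf w-\mathbf w_{t+1}|^2+\delta_t. \tag{7}$$

First take $\mathbf w=\mathrm E\mathbf w_t$ in (7). The left side is nonnegative by Jensen's inequality. Also $\mathrm E|\mathbf w-\mathbf w_{t+1}|^2\ge\sigma_{t+1}^2$, because the mean minimizes expected squared distance. Hence $\sigma_{t+1}^2\le\sigma_t^2+\delta_t$. Since $\sigma_1=0$, every $\sigma_t^2$ is at most $\Delta$. By (1),
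$$\Delta\le\frac{C^2P^2}M+\frac{4CP}{\sqrt N}\sqrt\Delta\le\frac{C^2P^2}M+\frac{8C^2P^2}N+\frac\Delta2,$$
so $\Delta\le C^2P^2(2/M+16/N)$.

Now keep $\mathbf w$ fixed and sum (7) over $t$. This gives $C\,R(\mathbf w)\le|\mathbf w|^2+\Delta$, as required. □

The original inequalities follow when $\rho$ is large.

**Corollary 1.** *If $\rho\ge121$, then (2) and (3) hold for every stream and either update. In particular, they hold if $N_+\ge11\sqrt{T_+}$ and $N_-\ge11\sqrt{T_-}$.*

*Proof.* Let $H=\max\{T_+,T_-\}$, so that $P=HM$. Multiplying $K=\rho P^2/N$ by $K\ge NH^2$ gives $K^2\ge\rho(PH)^2$. Thus $P^2/M=PH\le K/\sqrt\rho$, and
$$P^2\Big(\frac2M+\frac{16}N\Big)\le K\Big(\frac2{\sqrt\rho}+\frac{16}\rho\Big)\le\frac{38}{121}K<\frac K3.$$
Theorem 1 now gives (2), and hence (3). Under the stated conditions on $N_\pm$, we have $NK\ge121M^{1/2}H^{7/2}\ge121P^2$. □

**Remark.** First, for $|\mathbf w|\le D$, optimizing $C$ in Theorem 1 bounds the regret per pair:
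$$R(\mathbf w)/P\le2D\sqrt{2/M+16/N}. \tag{8}$$
Unlike (3), this bound improves as the buffers grow.

Second, suppose the learner is charged only the buffered loss $\widehat{\mathcal L}_t(\mathbf w_t)$. Then summing Lemma 2 and taking expectations bounds its regret by $|\mathbf w|^2/C+CP^2/M$. Moreover,
$$P^2/M=H^2M\le(2H^3+M^3)/3\le2K/(3N).$$
So under this weaker reading, (2) and (3) follow from Lemma 2 alone for all $N\ge2$.

## 4. A Counterexample

We now show that the condition in Corollary 1 cannot be removed.

### 4.1. Setup

Fix $T_\pm$ and $N_\pm$. Negating all labels and instances leaves each $\mathbf z_{ts}$ unchanged, so by symmetry we may assume $N=N_-$.

Let $\mathbf e_1,\dots,\mathbf e_{2N}$ be the standard basis of $\mathbb R^{2N}$. The stream begins with all $T_-$ negative examples, which cycle through $-\mathbf e_1,\dots,-\mathbf e_{2N}$. It ends with $T_+$ positive examples, all equal to $\mathbf 0$. The comparator is $\mathbf w_*=\sum_j\mathbf e_j$, of norm $D=\sqrt{2N}$.

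### 4.2. Regret Evaluation

**Theorem 2.** *On this stream, for either update, every $C>0$ and every outcome of the sampling,*
$$\sum_t\mathcal L_t(\mathbf w_t)-\sum_t\mathcal L_t(\mathbf w_*)\ge\frac P2\Big(1-\frac N{T_-}\Big). \tag{9}$$
*If $\rho\le1/27$, the right side exceeds $D\sqrt{3K}$. Both (2) and (3) then fail at $\mathbf w=\mathbf w_*$ and $C=D\sqrt{3/K}$.*

*Proof.* Each $\mathbf z_{ts}$ with $s\in I_t$ is a basis vector, so $\mathbf w_*$ has zero loss.

The classifier stays at $\mathbf 0$ while the negative examples arrive. After that, the negative buffer never changes. Choose a set $J$ of $N$ coordinates that includes all those occurring in this buffer. Both updates change only coordinates in $J$. So at every positive trial, each negative example whose coordinate is outside $J$ contributes loss exactly 1.

The numbers of negative examples on any two coordinates differ by at most one. Pairing the coordinates in $J$ with those outside it shows that at least $(T_--N)/2$ negative examples lie outside $J$. This proves (9).

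Finally, $K\ge T_+^2T_-$ gives $N/T_-\le\rho$. For $\rho\le1/27$, therefore,
$$\frac P2\Big(1-\frac N{T_-}\Big)\ge\frac{13}{27}P>\frac{\sqrt2}3P\ge P\sqrt{6\rho}=D\sqrt{3K}.\qquad\square$$

For a small instance, take $N_\pm=1$ and $T_\pm=54$. By (9), the regret is at least 1431 on every run, while the right side of (3) is less than 1375.

### 4.3. Effect of Buffer Size

When $T_+=T_-=n$ and $N_+=N_-=N$, we have $\rho=2N^2/n$. The original theorem is then true for $N\ge8\sqrt n$ and false for $N\le\sqrt n/8$. This is the scale that Zhao et al. informally suggest as the best buffer size.

The example also shows that the term in $N$ in (8) has the right order. If $M\ge2N$, then (9) gives $R(\mathbf w_*)/P\ge1/4=D/\sqrt{32N}$ for every $C$, while the right side of (8) is at most $2D\sqrt{17/N}$. In this range, no bound for OAM that is proportional to $D$ and independent of the dimension can improve on (8) by more than a constant factor.

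## 5. Conclusion

The regret theorem of Zhao et al. (2011) is false in its stated generality. It holds as printed when $\rho\ge121$ and fails when $\rho\le1/27$. We have not optimized these constants or decided the range between them. For all buffer sizes, Theorem 1 gives a valid bound for the unmodified algorithm. Its proof handles the dependence between classifier and buffer by using the classifier's own mean as a comparator.
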